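\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Optimal group-bounds: the accuracy of confidence intervals for groups of variables without assumptions on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meinshausen's group-bound is a lower confidence bound for the $\ell_1$-norm of a group of regression coefficients. It is valid for every design and every mean vector. We construct a bound with the same coverage and a smaller error. Under the original design conditions, and for sufficiently sparse signals, the error guarantee improves by a factor of order $n^{1/4}$, which is best possible. We also replace these conditions by a modulus that is finite exactly when the group norm is identifiable from below. For Gaussian clusters of variables, it stays bounded as the correlation within clusters tends to one. Finally, for most standard Gaussian designs with $p\ge n^3$, the optimal error at $k$-sparse vectors is shown to be of exact order $\sigma\sqrt{\min\{|G|,k\}}\,(n^{-1/4}+\sqrt{k\log(p)/n}+\sqrt\eta)$. Here $G$ is a group with at most $p/2$ members and $\eta$ is the relative uncertainty about the noise variance. The first term is unavoidable whenever $p\ge10n$, even for a single coefficient.
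\end{abstract}

\section{Introduction}

Confidence statements in high-dimensional regression usually require a sparse signal and a well-conditioned design. Both requirements are hard to check. \citet{M15} showed that neither is needed for coverage if the target is the $\ell_1$-sparsest representation of the mean. This paper asks how accurate such statements can be.

We observe $Y=f+\varepsilon\in\R^n$, where $\varepsilon\sim\cN(0,\sigma^2I)$ and $f$ lies in the column space $V$ of a fixed non-zero matrix $X\in\R^{n\times p}$. For $h\in V$ put
\[ N(h)=\min\{\|\beta\|_1:\ X\beta=h\}, \]
and let $\cB(h)$ be the set of minimisers, the Basis Pursuit solutions. The noise level $\sigma>0$ is known to lie in $[\sigma_0,\sigma_1]$, where $\sigma_0=0$ and $\sigma_1=\infty$ are allowed. We set $\eta=1-\sigma_0^2/\sigma^2$, so that $\eta=0$ for a known noise level. A statistic $T$ is \emph{valid} for $G\subseteq\{1,\ldots,p\}$ if
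\begin{equation}\label{valid}
\PP(T\le\|\beta^*_G\|_1)\ge1-\alpha\qquad\text{for all } f\in V,\ \beta^*\in\cB(f),\ \sigma\in[\sigma_0,\sigma_1].
\end{equation}
We write $S_0$ for the support of $\beta^*$, $X_j$ for the columns of $X$, and $\|h\|_n=\|h\|_2/\sqrt n$. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

Theorem~1 of \citet{M15} gives bounds that are valid simultaneously for all groups. His Theorem~2 concerns their accuracy for a known noise level, under two design conditions with constants $\varphi_1,\varphi_2$ that we recall in Section~\ref{sec:gcc}. For unprojected data, it states that with probability $1-\gamma$ the bound falls short of $\|\beta^*_G\|_1$ by at most
\begin{equation}\label{old}
\sigma\sqrt{20\log\frac1{\min\{\alpha,\gamma\}}}\ \max\Big\{\frac{\sqrt n}{\varphi_1},\frac{\sqrt{|S_0|}}{\varphi_2}\Big\}.
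\end{equation}
A factor $n^{-1/2}$ appears after projecting the data to a fixed dimension. Coverage then rests on the additional assumption that the projection does not change the Basis Pursuit solution.

Later methods for groups mostly build on the de-biased Lasso of \citet{ZZ14}; see \citet{MZ16}, \citet{GS15}, \citet{GRBC21} and \citet{LMTW26}. Their coverage relies on sparsity and on design conditions. \citet{JN26} dispense with design conditions, but need a known bound on the sparsity. \citet{CG17} find optimal lengths when coverage is restricted to sparse vectors and averaged over a random design. With known covariance and noise level, the length for one coefficient is then of order $n^{-1/2}$. Coverage over all means is well understood for Euclidean balls, whose radius is at least of order $n^{-1/4}$ \citep{L89,B04,ZLZ19}; see also \citet{NG13}. Lower bounds for balls do not transfer to a given group: an orthogonal design with $p=n$ allows an error of order $n^{-1/2}$ for any one coefficient. \citet{GRBC21} remark that the group-bound pays for its generality with a loss of power. To our knowledge, it was not known how much of this loss is necessary.

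We propose a bound that satisfies~(\ref{valid}) simultaneously for all groups and has the following properties.
\begin{enumerate}
\item[(a)] Under the conditions of \citet{M15}, the guarantee~(\ref{old}) is multiplied by a factor of order $\min\{1,\,n^{-1/4}+\sqrt{|S_0|\log(ep/|S_0|)/n}\}$. The exponent $1/4$ cannot be improved (Theorems~\ref{th:acc} and~\ref{th:worst}).
\item[(b)] The guarantee holds under a strictly weaker condition. It allows active variables in a group to be arbitrarily highly correlated (Proposition~\ref{pr:mod} and Theorem~\ref{th:clus}).
\item[(c)] For standard Gaussian designs, no valid statistic has a better rate, even if it is built for one group and one sparsity level. This holds up to constants if $p\ge n^3$. For a known noise level it holds up to logarithmic factors for all $p\ge10n$ (Theorem~\ref{th:opt}).
\end{enumerate}
Section~\ref{sec:ci} contains the construction, Section~\ref{sec:acc} its accuracy for general designs, and Section~\ref{sec:gauss} the results for Gaussian designs. Section~\ref{sec:disc} lists what remains open.

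\section{Confidence bounds for groups of variables}\label{sec:ci}

Like \citet{M15}, we minimise $\|\beta_G\|_1$ over a convex set containing the Basis Pursuit solutions of all plausible means. His plausible means form a random polytope around $Y$, and he bounds $N$ at its vertices. We use a smaller region, a ball around a sparse fit, and bound $N$ on it by a Lipschitz constant.

\subsection{A ball for the mean}

For $S\subseteq\{1,\ldots,p\}$, let $P_S$ be the projection onto the span of the columns in $S$, and let $R_S=\|Y-P_SY\|_2$. With $x=\log(3/\alpha)$, define
\[ w_S=\sqrt{|S|+1}+\Big\{2x+2\log\Big(2^{|S|+1}\binom p{|S|}\Big)\Big\}^{1/2},\qquad q_S=n-2\sqrt{nx}-w_S^2 . \]
Call $S$ \emph{admissible} if $q_S\ge n/2$. To an admissible set we attach the centre $P_SY$ and the radius
\[ \hat r_S=n^{-1/2}\Big\{w_SR_S/\sqrt{q_S}+(R_S^2-\sigma_0^2q_S)_+^{1/2}\Big\}. \]
One further candidate has centre $P_VY$, the projection of $Y$ onto $V$, and radius $\hat r_V=\sigma_1(1+\sqrt{2x/n})$.

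Let $\cS$ be any family of admissible sets. It may depend on $Y$, so no data splitting is needed. Among the candidates from $\cS$ and the further one, let $(\hat f,\hat r)$ be a pair of centre and radius with the smallest radius. Choosing the smallest of many balls follows \citet{B04}, and radii of the resulting order are known in sparse regression \citep{ZLZ19}. The ball is only a tool here.

\subsection{Convex constraint}

The function $N$ is a norm on $V$. Put
\[ \rho=\inf\{\|h\|_n/N(h):\ h\in V,\ h\ne0\}>0 . \]
A lower bound on $\rho$ is known in compressed sensing as a quotient property \citep{W10}. As $\rho$ is a function of $X$ alone, we do not have to assume anything about it. Fix any $\rho_0\in(0,\rho]$ and define
\begin{equation}\label{stat}
\mathcal C=\big\{\beta:\ \|X\beta-\hat f\|_n\le\hat r,\ \ \|\beta\|_1\le N(\hat f)+\hat r/\rho_0\big\},\qquad T_G=\min_{\beta\in\mathcal C}\|\beta_G\|_1 .
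\end{equation}
The set $\mathcal C$ is non-empty, since it contains $\cB(\hat f)$.

\begin{theorem}\label{th:cov}
For every design, every $f\in V$ and every $\sigma\in[\sigma_0,\sigma_1]$,
\[ \PP\big(\forall\beta^*\in\cB(f),\ \forall G\subseteq\{1,\ldots,p\}:\ T_G\le\|\beta^*_G\|_1\big)\ge1-\alpha . \]
\end{theorem}

\emph{Proof:} By Lemma~\ref{le:ball} in the Appendix, $\|f-\hat f\|_n\le\hat r$ with probability at least $1-\alpha$. On this event $N(f)\le N(\hat f)+N(f-\hat f)\le N(\hat f)+\hat r/\rho_0$. Hence $\cB(f)\subseteq\mathcal C$. \done

The exact value of $\rho$ may be hard to compute. For a probability vector $d\in\R^p$, regard $\Gamma_d=n^{-1}\sum_jd_jX_jX_j^T$ as an operator on $V$, and let $\rho_E^2=\max_d\lambda_{\min}(\Gamma_d)$. This is a semidefinite programme, and $0<\rho_E\le\rho$. To see the last inequality, take an optimal $d$ and $h\in V$. The vector with entries $\beta_j=n^{-1}d_jX_j^T\Gamma_d^{-1}h$ solves $X\beta=h$, and Cauchy--Schwarz gives $\|\beta\|_1^2\le n^{-1}h^T\Gamma_d^{-1}h\le\|h\|_n^2/\rho_E^2$.

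\subsection{Summary of the procedure}
\begin{enumerate}
\item Choose $\cS$ and find the smallest candidate ball $(\hat f,\hat r)$.
\item Compute $N(\hat f)$ by one linear programme.
\item For each group of interest, solve the second-order cone programme~(\ref{stat}).
\end{enumerate}
The \emph{exhaustive version} uses all admissible sets and $\rho_0=\rho$. The \emph{fast version} uses $\rho_0=\rho_E$ and those admissible sets that consist of the $j$ largest coefficients, in absolute value, of a pilot estimator, for some $j\ge0$. Given the pilot, it runs in polynomial time. In both versions $T_G$ increases with $G$, so a cluster tree can be tested from the top down.

\section{Estimation accuracy}\label{sec:acc}

Fix a vector $\beta^*$ with $X\beta^*=f$. Following \citet{M15}, put
\[ \nu_G(\delta)=\sum_{j\in G\cap S_0}\mathrm{sign}(\beta^*_j)\,\delta_j-\|\delta_{G\setminus S_0}\|_1, \]
and write $\nu$ for $\nu_{\{1,\ldots,p\}}$. Comparing coordinates shows that
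\begin{equation}\label{sub}
\|\beta^*_G\|_1-\|(\beta^*-\delta)_G\|_1\le\nu_G(\delta),
\end{equation}
with equality for all $\delta$ in a neighbourhood of the origin.

\subsection{Group effect compatibility condition}\label{sec:gcc}

For unprojected data, the two conditions behind~(\ref{old}) are as follows.
\begin{enumerate}
\item[(A I)] Some $n\times n$ submatrix of $X/\sqrt n$ has smallest singular value at least $\varphi_1>0$.
\item[(A II)] We have $|S_0|\,\|X\delta\|_n^2\ge\varphi_2^2>0$ for all $\delta$ with $\nu_G(\delta)\ge1$ and $\|\delta_{G^c\setminus S_0}\|_1\le2(\|\delta_{S_0}\|_1-\|\delta_{G\setminus S_0}\|_1)$.
\end{enumerate}
In high dimensions, (A~II) degenerates when two \emph{active} variables of the group are highly correlated. Suppose that $1,2\in G$, that $\beta^*_1,\beta^*_2>0$, and that $X_1=Xv$ for some $v$ supported outside $G\cup S_0$. With coordinate vectors $e_j$, the vector $\delta=e_1-v+\frac14\|v\|_1(e_1-e_2)$ satisfies both constraints in (A~II). Therefore
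\begin{equation}\label{degen}
\varphi_2\le\tfrac14\sqrt{|S_0|}\,\|v\|_1\|X_1-X_2\|_n ,
\end{equation}
and~(\ref{old}) diverges as $X_2\to X_1$.

\subsection{Group effect modulus}

The cause of~(\ref{degen}) is the term $\|\delta_{S_0}\|_1$, which ignores signs. We keep them.

\begin{definition}[Group effect modulus]
For $G\subseteq\{1,\ldots,p\}$, let
\[ \omega_G=\sup\big\{\nu_G(\delta):\ \|X\delta\|_n\le1,\ \nu(\delta)\ge-1/\rho_0\big\}. \]
\end{definition}

\begin{proposition}\label{pr:mod}
(i) If (A~I) and (A~II) hold and $\rho_0\ge\rho_E$, then $\omega_G\le\max\{\sqrt n/\varphi_1,\sqrt{|S_0|}/\varphi_2\}$.

(ii) If $\beta^*\in\cB(f)$, then $\omega_G<\infty$ if and only if $\|\beta^*_G\|_1=\min_{\beta\in\cB(f)}\|\beta_G\|_1$.
\end{proposition}

\emph{Proof:} (i) Uniform weights on the columns in (A~I) give $\rho_E\ge\varphi_1/\sqrt n$. It thus suffices to consider a feasible $\delta$ with $\nu_G(\delta)>1/\rho_0$. Put $D=\|\delta_{S_0}\|_1-\|\delta_{G\setminus S_0}\|_1$, so that $D\ge\nu_G(\delta)$. Then $\|\delta_{G^c\setminus S_0}\|_1\le D-\nu(\delta)\le D+1/\rho_0\le2D$. Condition (A~II) applies to $\delta/\nu_G(\delta)$ and gives $\nu_G(\delta)\le\sqrt{|S_0|}/\varphi_2$. This is essentially the cone argument of \citet{M15}.

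(ii) The functions $\nu$ and $\nu_G$ are concave, piecewise linear and positively homogeneous. Replacing $\|\cdot\|_n$ by the maximum norm does not affect the finiteness of $\omega_G$, and yields a feasible linear programme. It is unbounded exactly when some $\delta$ has $X\delta=0$, $\nu(\delta)\ge0$ and $\nu_G(\delta)>0$. By~(\ref{sub}) and its equality case, this happens exactly when some $\beta\in\cB(f)$ has $\|\beta_G\|_1<\|\beta^*_G\|_1$. \done

Finiteness of $\omega_G$ is thus necessary: without it, no valid statistic approaches $\|\beta^*_G\|_1$ as $\sigma\to0$.

\subsection{Accuracy for arbitrary designs}

With the convention $0\log(ep/0)=0$, define
\begin{equation}\label{rate}
r=\min\bigg\{\sigma_1,\ \ \sigma n^{-1/4}+\sigma\sqrt\eta+\min_{S\in\cS}\Big(\|f-P_Sf\|_n+\sigma\sqrt{\frac{|S|\log(ep/|S|)}n}\Big)\bigg\}.
\end{equation}

\begin{theorem}\label{th:acc}
Let $X$ be any design, let $X\beta^*=f$ and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, the following holds for all groups $G$, whenever $r$ and $\omega_G$ are finite:
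\[ T_G\ \ge\ \|\beta^*_G\|_1-C\sqrt{\log\frac3{\min\{\alpha,\gamma\}}}\ r\,\omega_G . \]
In particular, suppose that $\sigma$ is known, $\rho_0\ge\rho_E$, $S_0\in\cS$ and (A~I) holds. Then for all groups satisfying (A~II), the product $r\,\omega_G$ is at most
\begin{equation}\label{new}
\sigma\,\min\Big\{1,\ n^{-1/4}+\sqrt{\frac{|S_0|\log(ep/|S_0|)}n}\Big\}\ \max\Big\{\frac{\sqrt n}{\varphi_1},\frac{\sqrt{|S_0|}}{\varphi_2}\Big\}.
\end{equation}
\end{theorem}

This theorem and the remaining ones are proved in the Appendix. For known $\sigma$ we have $r\le\sigma$ whatever $\cS$ is. The guarantee is therefore never worse than~(\ref{old}) by more than an absolute constant, also for the fast version. Exact sparsity is not required, because~(\ref{rate}) only asks that a few columns approximate $f$. Under (A~I) and (A~II) alone, the gain of $n^{1/4}$ is the largest possible.

\begin{theorem}\label{th:worst}
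Let $n\ge2$, let $\varphi_1\in(0,1]$ and let $\sigma$ be known. There are a design with $p=3n-2$ and a Basis Pursuit solution $\beta^*$ with $S_0=G=\{1\}$ such that (A~I) holds with $\varphi_1$, (A~II) holds with $\varphi_2=1/2$,
\[ \|\beta^*_G\|_1\ge\frac{\sigma n^{-1/4}}{16}\cdot\frac{\sqrt n}{\varphi_1}, \]
and every valid statistic $T$ has $\PP(T>0)\le\alpha+0.1$ under $\beta^*$.
\end{theorem}

\subsection{Projection}

\citet{M15} also treats the data $(AX,AY)$, where $A$ has $s$ orthogonal rows. In his analysis they are scaled so that $A\varepsilon\sim\cN(0,\sigma^2n^{-1}I_s)$, and~(\ref{old}) is the case $A=I/\sqrt n$. For general $A$ and fixed $\alpha,\gamma$, his error bound is of order $\sigma\sqrt{s/n}\max\{\sqrt s/\varphi_1,\sqrt{|S_0|}/\varphi_2\}$, with constants referring to $AX$.

Theorem~\ref{th:acc} applies to $(\sqrt sAX,\sqrt sAY)$, which has $s$ observations and noise level $\sigma\sqrt{s/n}$. Bound~(\ref{new}) then replaces the leading factor $\sqrt s$ by $\min\{\sqrt s,\,s^{1/4}+\sqrt{|S_0|\log(ep/|S_0|)}\}$. The comparison thus holds for every fixed projection. We do not project below, since that can destroy~(\ref{valid}).

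\section{Gaussian designs}\label{sec:gauss}

For typical designs, $\omega_G$ is much smaller than the bound in Proposition~\ref{pr:mod}. We now draw $X$ at random and then hold it fixed, so that coverage and accuracy refer to the noise alone. Put $\Lambda=\log(ep/n)$ and $c_1=10^{-4}$.

\subsection{Correlated clusters}

Let the variables form $K$ clusters of size $B$, so that $p=KB$. The rows of $X$ are independent $\cN(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and different clusters are independent. For each cluster $I$, assume that $\Sigma_I-\kappa\mathbf 1\mathbf 1^T$ is positive semidefinite, where $\Sigma_I$ is the corresponding block and $\kappa\in(0,1]$. This includes a common within-cluster correlation of any value in $[\kappa,1]$. Let $\Theta(k)$ be the set of vectors whose support meets at most $k$ clusters and which do not take both signs in any cluster.

\begin{theorem}\label{th:clus}
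Let $K\ge2n$ and $1\le k\le c_1n\min\{\kappa/\Lambda,1/B\}$. With probability at least $1-Ce^{-cn}$ over $X$:
\begin{enumerate}
\item[(i)] $\rho\ge c\sqrt{\log(eK/n)/n}$ and $\rho_E\ge c/\sqrt n$.
\item[(ii)] Every $\beta^*\in\Theta(k)$ belongs to $\cB(X\beta^*)$. If $G$ is any union of clusters and $g$ of them meet $S_0$, then
\[ \omega_G\le C\sqrt{g/\kappa}\ \max\big\{1,\ \rho_0^{-1}\sqrt{\Lambda/n}\big\}. \]
\end{enumerate}
\end{theorem}

If $B\le K/n$, the exhaustive version has $\omega_G\le C\sqrt{g/\kappa}$. For known $\sigma$ and $|S_0|\log p\le\sqrt n$, its error is then $O(\sigma\sqrt{g/\kappa}\,n^{-1/4})$, uniformly up to perfect correlation. By contrast,~(\ref{old}) is at least of order $\sigma\sqrt n$ for these designs, because $\varphi_1\le\max_j\|X_j\|_n$.

\subsection{The optimal rate}

Now let $X$ have independent $\cN(0,1)$ entries, which is the case $B=\kappa=1$. Let $\Delta=\Delta(X,G,k,\sigma)$ be the infimum of all $d\ge0$ for which some valid statistic $T$ satisfies
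\[ \PP(T\ge\|\beta_G\|_1-d)\ge1-\gamma\qquad\text{under }\cN(X\beta,\sigma^2I),\text{ for all }\beta\text{ with }\|\beta\|_0\le k . \]
The statistic may be tailored to $X$, $G$ and $k$, and need not be valid for any other group.

\begin{theorem}\label{th:opt}
Fix $\alpha,\gamma\in(0,1/4]$. Let $p\ge10n$, $1\le|G|\le p/2$, $2\le k\le c_1n/\Lambda$ and $g=\min\{|G|,k\}$. Put
\[ \psi=\sigma\sqrt g\,\Big(n^{-1/4}+\sqrt{\frac{k\log(ep/k)}n}+\sqrt\eta\Big). \]
The following hold with a probability over $X$ that tends to one as $n\to\infty$, uniformly in $p,G,k,\sigma_0,\sigma,\sigma_1$.
\begin{enumerate}
\item[(i)] $\Delta\le C(\alpha,\gamma)\,\psi$, and the exhaustive version of~(\ref{stat}) attains this bound.
\item[(ii)] If $p\ge n^3$, then $\Delta\ge c\,\psi$.
\item[(iii)] For all $p\ge10n$, we have $\Delta\ge c\,\sigma\sqrt g\,\big(n^{-1/4}+\sqrt{k/n}\,/\log n\big)$.
\end{enumerate}
\end{theorem}

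We note three consequences.
\begin{itemize}
\item[(a)] For known $\sigma$ and $k\log(ep/k)\le\sqrt n$, the optimal error is of exact order $\sigma\sqrt g\,n^{-1/4}$ for every $p\ge10n$. An error of order $n^{-1/2}$ is incompatible with~(\ref{valid}), even for one coefficient. Simultaneous coverage of all groups costs only a constant factor.
\item[(b)] If $\sigma_0=0$ and $p\ge n^3$, the optimal error is of order $\sigma\sqrt g$ and does not tend to zero. An accurate lower bound on the noise level is necessary for consistency, while no upper bound is needed.
\item[(c)] The fast version loses only logarithmic factors. Its modulus is at most $C\sqrt{g\Lambda}$. With high probability, $\|X\delta\|_n\le2\|\delta\|_2$ for all $2k$-sparse $\delta$ \citep[Chapter~9]{FR13}. The set $S$ of the $k$ largest coefficients of a pilot $\tilde\beta$ then has $\|f-P_Sf\|_n\le2\|\beta^*-\tilde\beta_S\|_2\le4\|\beta^*-\tilde\beta\|_2$. For the square-root Lasso and $k\le cn/\log p$, this is of order $\sigma\sqrt{k\log(p)/n}$ \citep{BCW11}.
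\end{itemize}

\section{Discussion}\label{sec:disc}

Confidence bounds that assume nothing about the design or the mean can be consistent at sparse vectors, also when the variables in a group are nearly identical. For Gaussian designs, the price of this generality is the rate $n^{-1/4}$ in place of $n^{-1/2}$. The proof of Theorem~\ref{th:opt} shows why. An effect of this size can be imitated by many small coefficients outside the group, which are still few enough to form a Basis Pursuit solution.

Some questions remain open. For $p<n^3$ our bounds on the sparsity term differ by logarithmic factors, and we have no lower bound involving $\eta$. We do not know whether the logarithmic losses of the fast version can be avoided in polynomial time. The improvement is proved for Gaussian errors. The constants have not been optimised, and we have not studied the procedure numerically.

\section{Appendix}

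We write TV for total variation distance and use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. If $P$ is the law of $h+\cN(0,I)$ for a random vector $h$, and $h'$ is an independent copy of $h$, then
\begin{equation}\label{chi}
1+\chi^2\big(P\,\|\,\cN(0,I)\big)=\EE\exp\langle h,h'\rangle .
\end{equation}
We use three published facts about an $n\times K$ matrix $Z$ with independent standard Gaussian entries.
\begin{enumerate}
\item[(F1)] If $K\ge n$, all $n$ singular values of $Z$ lie within $\sqrt n+t$ of $\sqrt K$, with probability at least $1-2e^{-t^2/2}$ \citep[Chapter~9]{FR13}.
\item[(F2)] Let $\mathcal T$ be a set of unit vectors and $w(\mathcal T)=\EE\sup_{v\in\mathcal T}\langle z,v\rangle$ with $z\sim\cN(0,I_K)$. Then $\inf_{v\in\mathcal T}\|Zv\|_2\ge\sqrt{n-1}-w(\mathcal T)-t$ with probability at least $1-e^{-t^2/2}$ \citep{G88}.
\item[(F3)] If $K\ge2n$, then with probability at least $1-e^{-cn}$ every $h\in\R^n$ equals $Zv$ for some $v$ with $\|v\|_1\le C\|h\|_2/\sqrt{\log(eK/n)}$ \citep[Chapter~11]{FR13}.
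\end{enumerate}

\subsection{Additional lemmas}

\begin{lemma}\label{le:ball}
Let $y\ge x$ and $u=(ny)^{1/4}+\sqrt y$. With probability at least $1-3e^{-y}$:
\begin{enumerate}
\item[(i)] $\|\hat f-f\|_n\le\hat r+6\sigma u/\sqrt n$, and the last term can be omitted if $y=x$.
\item[(ii)] Every admissible $S$ has $\sqrt n\,\hat r_S\le C\big(\|f-P_Sf\|_2+\sigma\sqrt{|S|\log(ep/|S|)}+\sigma\sqrt{\eta n}+\sigma u\big)$.
\end{enumerate}
\end{lemma}

\emph{Proof:} Define $w_S'$ and $q_S'$ like $w_S$ and $q_S$, with $y$ in place of $x$. Let $\Pi_S$ project onto the span of $f$ and the columns in $S$. Recall that $\PP(\chi_d^2\le d-2\sqrt{dy})\le e^{-y}$ and $\PP(\chi^2_d\ge(\sqrt d+\sqrt{2y})^2)\le e^{-y}$ \citep[Lemma~1]{LM00}. Since $\sum_S2^{-|S|-1}\binom p{|S|}^{-1}\le1$, with probability at least $1-3e^{-y}$ we have
\[ \sigma^2(n-2\sqrt{ny})\le\|\varepsilon\|_2^2\le\sigma^2(\sqrt n+\sqrt{2y})^2,\qquad\|\Pi_S\varepsilon\|_2\le\sigma w'_S\ \text{ for all }S. \]
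We work on this event. For admissible $S$, we have $w_S^2\le n/2\le q_S$ and $w'_S\le w_S+\sqrt{2y}$. Hence $q_S-q'_S\le4\sqrt{ny}+2y\le4u^2$.

(i) For the centre $P_VY$, use $\|P_VY-f\|_2\le\|\varepsilon\|_2$. For admissible $S$, put $D=\|f-P_SY\|_2$. The vector $f-P_SY$ lies in the range of $\Pi_S$, so
\begin{equation}\label{basic}
R_S^2\ge D^2-2\sigma w'_SD+\|\varepsilon\|_2^2\ge(D-\sigma w'_S)^2+\sigma^2q'_S .
\end{equation}
If $y=x$, this gives $\sigma\le R_S/\sqrt{q_S}$ and $D\le\sigma w_S+(R_S^2-\sigma_0^2q_S)_+^{1/2}\le\sqrt n\,\hat r_S$. In general,~(\ref{basic}) gives $\sigma\sqrt{q_S}\le R_S+2\sigma u$, and so $\sigma w_S\le w_SR_S/\sqrt{q_S}+2\sigma u$. It also gives
\[ D\le(\sigma w_S+2\sigma u)+(R_S^2-\sigma_0^2q_S)_+^{1/2}+2\sigma u\le\sqrt n\,\hat r_S+6\sigma u . \]
These bounds hold for all candidates, hence for the selected one.

(ii) Put $b=\|f-P_Sf\|_2$. From $R_S\le\|f-P_Sf+\varepsilon\|_2$ we get
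\[ R_S\le b+\sigma\sqrt n+2\sigma u\qquad\text{and}\qquad R_S^2\le(b+\sigma w'_S)^2+\sigma^2(n+3u^2). \]
The first inequality gives $w_SR_S/\sqrt{q_S}\le b+\sqrt2\sigma w_S+2\sigma u$. The second gives
\[ R_S^2-\sigma_0^2q_S\le(b+\sigma w'_S)^2+\sigma^2(\eta n+5u^2+w_S^2). \]
Finally, $w_S\le w'_S\le C(\sqrt{|S|\log(ep/|S|)}+u)$. \done

The next lemma is a second-moment calculation with matched variance, as in \citet{RXZ19}.

\begin{lemma}\label{le:soft}
Let $W$ be a $d\times L$ standard Gaussian matrix with $d\le n$, and let $U$ be a uniform random $l$-subset of $\{1,\ldots,L\}$. Let $P_W$ be the law of $\tau l^{-1/2}W\mathbf 1_U+\cN(0,I_d)$ given $W$. If $p\ge n^3$, $L\ge p^{11/12}$, $1\le l\le n$ and $\tau^2\le l\log(p)/(12n)$, then
\[ \EE\,\chi^2\big(P_W\,\|\,\cN(0,(1+\tau^2)I_d)\big)\le\exp(p^{-1/6})-1 . \]
\end{lemma}

\emph{Proof:} Let $U'$ be an independent copy of $U$. Put $H=|U\cap U'|$ and $a=\tau^2H/\{(1+\tau^2)l\}$. Expand the squared density of $P_W$ as an average over $U,U'$, integrate over $W$, and rescale by $\sqrt{1+\tau^2}$. Each coordinate contributes the factor
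\[ \int\frac{e^{-z^2/(1+a)}}{2\pi\sqrt{1-a^2}}\,\sqrt{2\pi}\,e^{z^2/2}\,dz=\frac1{1-a}. \]
By convexity, $-\log(1-a)\le(H/l)\log(1+\tau^2)$. Therefore $1+\EE\chi^2\le\EE e^{n\tau^2H/l}\le\EE p^{H/12}$. Exponential moments of the hypergeometric variable $H$ are at most those of a binomial variable with parameters $l$ and $l/L$ \citep[Theorem~4]{H63}. Hence $\EE p^{H/12}\le\exp(l^2p^{1/12}/L)\le\exp(p^{-1/6})$. \done

\subsection{Proof of Theorem~\ref{th:acc}}

Apply Lemma~\ref{le:ball} with $y=\log(3/\min\{\alpha,\gamma\})>1$. We have $\sigma u/\sqrt n\le2\sqrt y\,\sigma n^{-1/4}\le2\sqrt y\,r$ and $\hat r_V\le3\sqrt y\,\sigma_1$. So, with probability at least $1-\gamma$,
\[ \hat r+\|\hat f-f\|_n\le E:=C\sqrt y\,r . \]
On this event, take $\beta\in\mathcal C$ and put $\delta=\beta^*-\beta$. Then $\|X\delta\|_n\le E$ and
\[ \|\beta\|_1\le N(f)+N(\hat f-f)+\hat r/\rho_0\le\|\beta^*\|_1+E/\rho_0 . \]
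By~(\ref{sub}), $\nu(\delta)\ge-E/\rho_0$, so $\delta/E$ is feasible in the definition of $\omega_G$. A second use of~(\ref{sub}) gives $\|\beta^*_G\|_1-\|\beta_G\|_1\le\nu_G(\delta)\le E\omega_G$ for every $G$. Bound~(\ref{new}) follows from Proposition~\ref{pr:mod}(i) and the choice $S=S_0$ in~(\ref{rate}). \done

\subsection{Proof of Theorem~\ref{th:worst}}

Let the first column of $X/\sqrt n$ be $e_1$. Let the others be $\varphi_1e_j$ and $e_1/4\pm\varphi_1e_j$ for $j=2,\ldots,n$. Then (A~I) holds. Put $b=\sigma n^{-1/4}/2$ and $\beta^*_1=(n-1)b/(4\sqrt n\varphi_1)$, which is at least $\sigma n^{1/4}/(16\varphi_1)$. Let all other entries of $\beta^*$ be zero. The first row of $X$ shows that $\beta^*$ is a Basis Pursuit solution. It also shows that $\|X\delta\|_n\ge\delta_1-\|\delta_{G^c}\|_1/4\ge1/2$ for every $\delta$ in (A~II).

Given signs $s_2,\ldots,s_n$, let $\theta$ put the weight $b/(\sqrt n\varphi_1)$ on each column $\sqrt n(e_1/4+s_j\varphi_1e_j)$ and zero elsewhere. Then $X\theta=X\beta^*+b\sum_js_je_j$. The last $n-1$ entries of any column have $\ell_1$-norm at most $\sqrt n\varphi_1$, so $N(X\theta)\ge(n-1)b/(\sqrt n\varphi_1)=\|\theta\|_1$. Thus $\theta$ is a Basis Pursuit solution with $\theta_1=0$, and a valid $T$ has $\PP(T>0)\le\alpha$ under $\theta$. Now average over uniform signs. By~(\ref{chi}), the mixture has $1+\chi^2=\cosh(b^2/\sigma^2)^{n-1}\le e^{1/32}$ with respect to $\cN(X\beta^*,\sigma^2I)$. Hence $\mathrm{TV}<0.1$. \done

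\subsection{Proof of Theorem~\ref{th:clus}}

One column from each cluster gives an $n\times K$ standard Gaussian matrix. Part~(i) follows from (F3) and, with uniform weights on these columns, from (F1).

For (ii), put $\lambda=6\sqrt\Lambda$, $R=\sqrt n/(8\lambda)$ and $v(\delta)=\|\Sigma^{1/2}\delta\|_2$. We claim that with probability at least $1-e^{-n/64}$, for every union $U$ of $k$ clusters,
\begin{equation}\label{re}
\|\delta_{U^c}\|_1\le R\,v(\delta)\quad\Longrightarrow\quad\|X\delta\|_n\ge v(\delta)/4 .
\end{equation}
As in \citet{RWY10}, we use Gordon's inequality. Let $\mathcal T=\{\Sigma^{1/2}\delta:\ v(\delta)=1,\ \|\delta_{U^c}\|_1\le R\}$ and $z\sim\cN(0,I_p)$. Call a cluster $I$ heavy if $\|\Sigma_I^{1/2}z_I\|_\infty>\lambda$. This has probability at most $2Be^{-\lambda^2/2}$. Let $U^+$ be the union of $U$ and the heavy clusters. Cauchy--Schwarz on $U^+$ and H\"older's inequality elsewhere give $\sup_{h\in\mathcal T}\langle z,h\rangle\le\|z_{U^+}\|_2+\lambda R$. As $\EE\|z_I\|_2^4\le3B^2$ and $B\le p/n$,
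\[ \EE\|z_{U^+}\|_2^2\le kB+\sqrt{6B}\,p\,e^{-\lambda^2/4}\le(c_1+\sqrt6e^{-9})n\le n/64 . \]
Thus $w(\mathcal T)\le\sqrt n/4$. By (F2) with $t=\sqrt n/4$, (\ref{re}) fails for a given $U$ with probability at most $e^{-n/32}$. The claim follows by a union bound, since
\begin{equation}\label{count}
\log\tbinom Kk\le k\log(ep/k)\le c_1n\{2+\log(1/c_1)\}\le n/64 .
\end{equation}

Let $\beta^*\in\Theta(k)$ be supported in $U$. If a cluster $I$ misses $S_0$, then $\nu_I(\delta)\le0$. Otherwise the sign condition gives $\nu_I(\delta)\le|\mathbf 1^T\delta_I|\le\kappa^{-1/2}\|\Sigma_I^{1/2}\delta_I\|_2$. Summing over clusters and using $\sqrt{k/\kappa}\le R/2$, we obtain
\begin{equation}\label{nu}
\nu_G(\delta)\le\sqrt{g/\kappa}\,v(\delta),\qquad\nu(\delta)\le\tfrac R2v(\delta)-\|\delta_{U^c}\|_1 .
\end{equation}
If $\nu(\delta)>0$, then $v(\delta)>0$, and~(\ref{re}) gives $X\delta\ne0$. By~(\ref{sub}), $\beta^*$ is therefore a Basis Pursuit solution. If $\delta$ is feasible for $\omega_G$, then $\|\delta_{U^c}\|_1\le Rv(\delta)/2+1/\rho_0$. So either $v(\delta)\le2/(R\rho_0)$, or~(\ref{re}) applies and $v(\delta)\le4$. The first inequality in~(\ref{nu}) completes the proof. \done

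\subsection{Proof of Theorem~\ref{th:opt}}

Throughout, $n$ is large, and ``with high probability'' refers to $X$. Put $m=\lfloor c_1n/\Lambda\rfloor$, so that $m\ge k$ and $m\ge c_1n/(2\Lambda)$. We work on the event of Theorem~\ref{th:clus} with $B=\kappa=1$ and sparsity $m$. By~(\ref{count}), all sets of size at most $k$ are admissible. Part~(i) then follows from Theorem~\ref{th:acc}, since $\omega_G\le C\sqrt g$.

\medskip
{\bf Reduction to testing.} By scaling, assume $\sigma=1$. Choose $G'\subseteq G$ with $\lceil g/2\rceil$ elements, and let $e=X\mathbf 1_{G'}/\|X\mathbf 1_{G'}\|_2$. We use two kinds of mixtures.
\begin{itemize}
\item A \emph{null mixture} is a mixture of laws $\cN(X\theta,\tilde\sigma^2I)$ with $\theta_G=0$, $\|\theta\|_0\le m$ and $\tilde\sigma\in[\sigma_0,1]$.
\item A \emph{$t$-alternative} is a mixture of laws $\cN(te+X\zeta,I)$ with $\zeta_G=0$ and $\|\zeta\|_0\le k/2$.
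\end{itemize}
Every $m$-sparse vector is a Basis Pursuit solution. Hence a valid $T$ has $\PP(T>0)\le1/4$ under any null mixture. The components of a $t$-alternative have $k$-sparse coefficient vectors $\beta$ with $\|\beta_G\|_1=t|G'|/\|X\mathbf 1_{G'}\|_2$. With high probability this is at least $t\sqrt{g/(8n)}$. If $T$ attained a smaller error $d$, then $\PP(T>0)\ge3/4$ under the $t$-alternative. Consequently,
\begin{equation}\label{red}
\mathrm{TV}(\text{a null mixture},\ \text{a $t$-alternative})<1/2\quad\Longrightarrow\quad\Delta\ge t\sqrt{g/(8n)} .
\end{equation}
It suffices to obtain each term of the lower bounds separately. For $p\ge n^3$, (iii) follows from (ii), so we prove (iii) only for $p\le n^3$.

Put $\epsilon=1/100$. For $j\notin G$, write $X_j=\xi_je+W_j$ with $W_j\perp e$. Given $X_G$, the $\xi_j$ are standard Gaussian, the $W_j$ are standard Gaussian in $e^\perp$, and all of them are independent. Selecting columns according to $\xi$ therefore leaves the $W_j$ Gaussian.

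\medskip
{\bf Proof of (ii).} Let $\lambda=\frac13\sqrt{\log p}$ and $J=\{j\notin G:\lambda\le\xi_j\le\lambda+1\}$. Each $j\notin G$ lies in $J$ with probability $p^{-1/18+o(1)}$, so $|J|\ge p^{11/12}$ with high probability. Fix a non-random $\tau>0$ with $\tau^2\le\tau_0^2:=c_1/24$, and note that $\tau_0\le\epsilon$. Since $m\log p\ge c_1n/2$, we have $\tau^2\le m\log(p)/(12n)$.

Let $\theta=\tau m^{-1/2}\mathbf 1_U$, where $U$ is a uniform $m$-subset of $J$. Let $P_0$ be the resulting null mixture with noise level one. Given $X$, the variable $\xi^T\theta$ has variance at most $\tau^2/4$ and mean
\[ t\ge\tau\sqrt m\,\lambda\ge c\tau\sqrt n . \]
We make three replacements in $P_0$.
\begin{itemize}
\item Replace $\xi^T\theta$ by $t$. This costs at most $\EE|\xi^T\theta-t|\le\tau$ in TV, and makes the components along $e$ and $e^\perp$ independent.
\item Replace the $e^\perp$-component by $\cN(0,(1+\tau^2)I_{n-1})$. By Lemma~\ref{le:soft} for $W_J$ and Markov's inequality, this costs at most $\epsilon$ with high probability.
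\item Raise the variance along $e$ to $1+\tau^2$. This costs at most $\tau^2$, since Pinsker's inequality gives
\begin{equation}\label{pinsker}
\mathrm{TV}\big(\cN(0,I_d),\cN(0,(1+\tau^2)I_d)\big)\le\sqrt d\,\tau^2 .
\end{equation}
\end{itemize}
Thus $P_0$ is within $3\epsilon$ of $Q_\tau=\cN(te,(1+\tau^2)I)$. We now apply~(\ref{red}) for three values of $\tau$.

First take $\tau^2=\tau_0^2/\sqrt n$. By~(\ref{pinsker}), $Q_\tau$ is within $\epsilon$ of $\cN(te,I)$. Hence $\Delta\ge c\sqrt g\,n^{-1/4}$.

Next, if $\eta>0$, take $\tau^2=\tau_0^2\eta$ and divide $Y$ by $\sqrt{1+\tau^2}$. The image of $P_0$ is a null mixture, because $(1+\tau^2)^{-1}\ge1-\eta=\sigma_0^2$. The image of $Q_\tau$ is a $t/\sqrt{1+\tau^2}$-alternative. Hence $\Delta\ge c\sqrt{g\eta}$.

Finally take $l=\lfloor k/2\rfloor$ and $\tau^2=\min\{\tau_0^2,\,l\log(p)/(12n)\}$. As $\log p\le3\Lambda/2$, we have $\tau^2\ge ck\log(p)/n$. Let $\zeta=\tau l^{-1/2}\mathbf 1_{U'}$, with $U'$ a uniform $l$-subset of $G^c$. By Lemma~\ref{le:soft} for $X_{G^c}$ and the translation invariance of TV, the resulting $t$-alternative is within $\epsilon$ of $Q_\tau$ with high probability. Hence $\Delta\ge c\sqrt{gk\log(p)/n}$, which proves (ii).

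\medskip
{\bf Proof of (iii): a random sparse representation.} Let $10n\le p\le n^3$. Now let $J$ consist of the $4n$ indices outside $G$ with the largest $|\xi_j|$. All coefficient vectors below are supported on $J$, and we write $\xi=\xi_J$ and $W=W_J$.

The number $\lambda$ with $\PP(|\cN(0,1)|\ge\lambda)=9n/p$ satisfies $\lambda^2\ge c\Lambda$. On average, at least $4.5n$ indices outside $G$ have $|\xi_j|\ge\lambda$. Together with a union bound and (F1), this shows that with high probability
\[ c\Lambda\le\xi_j^2\le C\log n\ \ (j\in J),\qquad\|W\|_{\op}\le4\sqrt n . \]
The matrix $M=X_J^TX_J=\xi\xi^T+W^TW$ then has $\|M\|_{\op}\le Cn\log n$.

The kernel of $W$ is a uniform random subspace of $\R^{4n}$ of dimension $3n+1$, independent of $\xi$. The projection $\Pi$ onto it thus satisfies $\|\Pi\xi\|_2^2\ge\|\xi\|_2^2/2$ with high probability. Fix a design with all these properties. For $t>0$, the vector $v=t\,\Pi\xi/\|\Pi\xi\|_2^2$ has
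\[ X_Jv=te,\qquad\|v\|_2\le Ct/\sqrt{n\Lambda},\qquad\|v\|_1\le Ct/\sqrt\Lambda . \]

We sparsify $v$ by random rounding, a form of Maurey's empirical method \citep{P81}. Put $a=\|v\|_1/(\epsilon m)\le Ct\sqrt\Lambda/n$. Independently for $j\in J$, round $v_j$ to one of the two neighbouring multiples of $a$, so that the result $\theta_j$ has mean $v_j$. Put $z=\theta-v$ and $V_j=\EE z_j^2$. Then $|z_j|\le a$, $\PP(\theta_j\ne0)\le|v_j|/a$ and $V_j\le a|v_j|$. Hence
\begin{equation}\label{round}
\EE\|\theta\|_0\le\epsilon m,\qquad\sum_jV_j\le Ct^2/n,\qquad\sum_jV_j^2\le Ct^4/n^3 .
\end{equation}

\medskip
{\bf Proof of (iii): the first term.} Let $F(z)=\sum_jV_j(Mz)_j^2$. Using $2V_iV_j\le V_i^2+V_j^2$ and~(\ref{round}),
\[ \EE F(z)=\sum_{i,j}V_iV_jM_{ij}^2\le2\Big(\sum_jV_j\xi_j^2\Big)^2+2\|W\|_{\op}^4\sum_jV_j^2\le Ct^4/n . \]
Take $t=cn^{1/4}$, with $c$ so small that $\EE F(z)\le\epsilon^2$. Then $a^2\|M\|_{\op}\le C(\log n)^2/\sqrt n$, and Hoeffding's inequality gives
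\[ \PP(a\|Mz\|_\infty>1)\le8n\exp\big(-2/(a^4\|M\|_{\op}^2)\big)\le\epsilon . \]
By Markov's inequality, the event
\[ \mathcal A=\{\|\theta\|_0\le m,\ F(z)\le\epsilon,\ a\|Mz\|_\infty\le1\} \]
has probability at least $1-3\epsilon$. Let $P_0$ be the null mixture with noise level one and with $\theta$ conditioned on $\mathcal A$. Fix a value $z'$ for which $\mathcal A$ holds. Independence and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give $\EE\exp(z^TMz')\le e^{F(z')}\le e^\epsilon$ for the unconditioned $z$. By~(\ref{chi}),
\[ 1+\chi^2\big(P_0\,\|\,\cN(te,I)\big)\le e^\epsilon/(1-3\epsilon)<1.1 . \]
Now~(\ref{red}) gives $\Delta\ge c\sqrt g\,n^{-1/4}$.

\medskip
{\bf Proof of (iii): the second term.} We modify the two priors so that their Fourier transforms agree at low frequencies. This device was used for sparse normal mixtures by \citet{CJ10}. Fix a real Schwartz function $H_0$ whose Fourier transform equals one on $[-1,1]$. Put
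\[ b=\|X_J\|_{\op}^{-1},\qquad\Omega=\sqrt{8\log n},\qquad H(s)=(\Omega/b)H_0(\Omega s/b), \]
and let $\phi_b$ be the $\cN(0,b^2)$ density. Then
\begin{equation}\label{kernel}
\|H''\|_{L^1}\le Cn(\log n)^2,\qquad\|\phi_b-H*\phi_b\|_{L^1}\le Ce^{-\Omega^2/4}=Cn^{-2}.
\end{equation}
The first bound follows by scaling. For the second, rescale to $b=1$ and put $h=\phi_1-H*\phi_1$. Its Fourier transform $\hat h$ vanishes on $[-\Omega,\Omega]$, and $|\hat h(s)|+|\hat h'(s)|\le C(1+|s|)e^{-s^2/2}$. Cauchy--Schwarz and Plancherel's theorem give $\|h\|_{L^1}\le C(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2})$, which proves the bound.

Let $L_j$ be the law of $\theta_j$ and $D_j$ the point mass at $v_j$. The signed measure $\mu_j=(L_j-D_j)*H$ has total mass zero, so its positive and negative parts $\mu_j^\pm$ have a common mass $\pi_j$. As $\EE\theta_j=v_j$, Taylor's formula gives $2\pi_j\le\frac12V_j\|H''\|_{L^1}$. By~(\ref{round}) and~(\ref{kernel}), $\sum_j\pi_j\le Ct^2(\log n)^2$. This time take $t=c\sqrt k/\log n$, with $c$ so small that $\sum_j\pi_j\le\epsilon k/2$. Define the probability measures
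\[ \tilde L_j=\frac{L_j+\mu_j^-}{1+\pi_j},\qquad\tilde D_j=\frac{D_j+\mu_j^+}{1+\pi_j}. \]
They satisfy $(1+\pi_j)(\tilde L_j-\tilde D_j)*\phi_b=(L_j-D_j)*(\phi_b-H*\phi_b)$. By~(\ref{kernel}), $\mathrm{TV}(\tilde L_j*\phi_b,\tilde D_j*\phi_b)\le Cn^{-2}$.

Draw $\vartheta\sim\bigotimes_j\tilde L_j$, $\vartheta'\sim\bigotimes_j\tilde D_j$ and $Z\sim\cN(0,I_{4n})$ independently. The laws of $\vartheta+bZ$ and $\vartheta'+bZ$ are within $C/n$ in TV. Multiply both vectors by $X_J$ and add independent $\cN(0,I-b^2X_JX_J^T)$ noise. This cannot increase TV, so the laws of $X_J\vartheta+\varepsilon$ and $te+X_J(\vartheta'-v)+\varepsilon$ are within $C/n$ as well.

Finally, $\EE\|\vartheta\|_0\le\epsilon m+\epsilon k/2\le2\epsilon m$ and $\EE\|\vartheta'-v\|_0\le\epsilon k/2$. Condition $\vartheta$ on $\|\vartheta\|_0\le m$ and $\vartheta'$ on $\|\vartheta'-v\|_0\le k/2$. This gives a null mixture and a $t$-alternative at distance at most $3\epsilon+C/n$. By~(\ref{red}), $\Delta\ge c\sqrt{gk/n}/\log n$. \done

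\begin{thebibliography}{99}\small
\bibitem[Baraud(2004)]{B04} Y. Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Belloni et~al.(2011)]{BCW11} A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.
\bibitem[Cai and Guo(2017)]{CG17} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Cai and Jin(2010)]{CJ10} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Foucart and Rauhut(2013)]{FR13} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Gordon(1988)]{G88} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
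\bibitem[Guo et~al.(2021)]{GRBC21} Z. Guo, C. Renaux, P. B\"uhlmann and T. T. Cai. Group inference in high dimensions with applications to hierarchical testing. \emph{Electron. J. Stat.}, 15, 2021.
\bibitem[Hoeffding(1963)]{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Juditsky and Nemirovski(2026)]{JN26} A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.
\bibitem[Laurent and Massart(2000)]{LM00} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Li(1989)]{L89} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
\bibitem[Lim et~al.(2026)]{LMTW26} D. Lim, P. Min, J. H. W. Tan and J. Wei. Honest inference for high-dimensional linear models. arXiv:2610.16503, 2026.
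\bibitem[Meinshausen(2015)]{M15} N. Meinshausen. Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. \emph{J. R. Stat. Soc. B}, 77, 2015. Numbering as in arXiv:1309.3489.
\bibitem[Mitra and Zhang(2016)]{MZ16} R. Mitra and C.-H. Zhang. The benefit of group sparsity in group inference with de-biased scaled group Lasso. \emph{Electron. J. Stat.}, 10, 2016.
\bibitem[Nickl and van~de~Geer(2013)]{NG13} R. Nickl and S. van de Geer. Confidence sets in sparse regression. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Pisier(1981)]{P81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1981.
\bibitem[Raskutti et~al.(2010)]{RWY10} G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11, 2010.
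\bibitem[Reeves et~al.(2019)]{RXZ19} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.
\bibitem[van~de~Geer and Stucky(2015)]{GS15} S. van de Geer and B. Stucky. $\chi^2$-confidence sets in high-dimensional regression. arXiv:1502.07131, 2015.
\bibitem[Wojtaszczyk(2010)]{W10} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10, 2010.
\bibitem[Zhang and Zhang(2014)]{ZZ14} C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.
\bibitem[Zhou et~al.(2019)]{ZLZ19} K. Zhou, K.-C. Li and Q. Zhou. Honest confidence sets for high-dimensional regression by projection and shrinkage. arXiv:1902.00535, 2019.
\end{thebibliography}

\end{document}
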